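# The accuracy of the empirical cdf of correlated z-values: matching upper and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efron (2010) approximated the variance of the empirical cdf of many correlated normal variates in terms of their root mean square correlation. We determine every moment of the largest error of that cdf, up to constant factors, for every correlation matrix. The variates are assumed jointly normal, with bounded means and with standard deviations bounded above and below, and the constants depend only on these bounds. The answer combines a Gaussian linear term with the Frobenius norm and the largest eigenvalue of an optimally trimmed correlation matrix. Without the linear term, the same formula gives the order of the far upper quantiles of the excess number of false positives at a fixed two-sided threshold. The upper bound holds with absolute constants for any continuously distributed row statistics of a Gaussian data matrix, including non-null t-statistics. A second result describes the distribution of the error for normal and t-statistics. On a fixed number of bins, its nonlinear part is approximately a function of boundedly many principal components plus an independent Gaussian process. The approximation holds uniformly over the line if there are no large clusters of near-duplicate cases.

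**Key words:** rms correlation, Dvoretzky–Kiefer–Wolfowitz inequality, Hanson–Wright inequality, false positives, principal factors, stochastic localization

## 1 Introduction

A large-scale study reports z-values $z_1,\dots,z_N$, one for each gene, voxel or marker. Many of its conclusions, estimated false discovery rates among them, are read from the right-sided empirical cdf
$$\hat F(x)=\#\{z_i>x\}/N,\qquad F(x)=E\hat F(x). \tag{1.1}$$
For independent cases, the inequality of Dvoretzky, Kiefer and Wolfowitz (1956) bounds $\sup|\hat F-F|$ by a multiple of $\sqrt{p/N}$ with probability $1-e^{-p}$. This paper finds what replaces $\sqrt{p/N}$ when the $z_i$ are jointly normal with an arbitrary correlation matrix $R=(\rho_{ij})$.

Efron (2010) argued that the variance of $\hat F(x)$ depends on $R$ mainly through the rms correlation $\alpha$, once the average correlation has been removed. We include the diagonal in its definition:
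$$s^2=\sum_{i,j}\rho_{ij}^2,\qquad \alpha=s/N. \tag{1.2}$$
In his leukemia example $\alpha$ is about $.11$, against $N^{-1/2}\approx .012$. A variance, however, does not say how large the error can be at a threshold chosen from the data, or how often a study will be far off.

Our answer is easiest to state for false positives. Let $z\sim\mathcal N(0,R)$, let $V(t)$ count the two-sided p-values below $t$, and write $\|Y\|_p=(E|Y|^p)^{1/p}$. Then for all $N$, $R$ and $p\ge1$,
$$\Big\|\sup_t|V(t)-Nt|\Big\|_p\ \asymp\ \kappa(p):=\min_{J\subset\{1,\dots,N\}}\Big\{N-|J|+\sqrt p\,s_J+p\,\lambda_J\Big\}, \tag{1.3}$$
where $\asymp$ means that the ratio lies between two absolute constants. The three terms are built from

- $N-|J|$, the number of cases set aside;
- $s_J$, the Frobenius norm of the correlation matrix of the remaining cases;
- $\lambda_J$, the largest eigenvalue of that matrix.

For $p$ above an absolute constant, $\kappa(p)$ is also the order of the upper $e^{-p}$ quantile.

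We will see that $s\le\kappa(1)\le2s$. So the expected uniform error of $V(t)/N$ has order $\alpha$ for *every* correlation matrix. At higher confidence levels $\alpha$ no longer decides the matter. Table 1 shows three structures with $\alpha$ of the same order and three different tails.

| structure | $\kappa(p)/N$ | $\sqrt{p\lambda/N}$ |
|---|---|---|
| all correlations equal to $a$ | $ap$ | $\sqrt{ap}$ |
| $a^{-2}$ equal independent blocks of duplicates | $a\sqrt p$ | $a\sqrt p$ |
| $aN$ duplicates, the rest independent | $a+\sqrt{p/N}$ | $\sqrt{ap}$ |

*Table 1: Orders of magnitude, capped at 1, for $N^{-1/2}\le a\le 1/2$. Each row has $\alpha\asymp a$. The last column is the bound available from the largest eigenvalue $\lambda$ alone. See Remark D.*

Section 2 proves the upper bound, for general row statistics of a Gaussian data matrix. Section 3 proves the lower bound, allowing unequal means and variances. Section 4 passes from the size of the error to its distribution. Section 5 derives (1.3) and finds when, for standard normal variates, Efron's rms approximation is valid as a statement about the process. Sections 6 and 7 contain remarks, deferred proofs and a summary.

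Variance formulas under general correlation are due to Owen (2005) and Efron (2007, 2010). Fan, Han and Gu (2012) and Azriel and Schwartzman (2015) obtained consistent approximations by conditioning on principal factors. Our Theorem 3 has an error that is small relative to $\alpha$, and it identifies the remainder. For standard normal variates Hou (2019) proved $E\sup|\hat F-F|\le16(N^{-2}\sum|\rho_{ij}|)^{1/3}$. Theorem 2 shows that the true order is $\{N^{-2}\sum(\rho_{ij}+\rho_{ij}^2)\}^{1/2}$.

The Gaussian Brascamp–Lieb inequality of Chen, Dafnis and Paouris (2015) gives exponential bounds with effective sample size $N/\lambda$, as in Han and Zhang (2026). At a fixed threshold this yields the last column of Table 1. Nourdin and Nualart (2020) and Milesis and Zheng (2026) bound fixed moments of sums of a single function through the largest row sum of powers of the correlations. Limit theorems for $\hat F$ were proved for stationary sequences by Dehling and Taqqu (1989) and Csörgő and Mielniczuk (1996). Delattre and Roquain (2016) dropped stationarity in the regime where the off-diagonal rms term is negligible. They suspected that one of their hypotheses was unnecessary, and Section 5 confirms this.

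## 2 An upper bound for correlated row statistics

Let $X$ be an $N\times n$ matrix with independent $\mathcal N(0,R)$ columns and rows $X_i\in\mathbb R^n$. The correlation matrix $R$ may be singular. Its eigenvalues are $\lambda=\lambda_1\ge\lambda_2\ge\cdots$. We assume
$$z_i=T_i(X_i),\qquad T_i\text{ measurable, with the law }F_i\text{ of }z_i\text{ free of atoms}. \tag{2.1}$$
This covers z-values obtained from two-sample t-statistics, the true effects being absorbed into $T_i$. With $n=1$ it covers the *normal model*
$$z_i=\mu_i+\sigma_iX_i,\qquad\sigma_i>0. \tag{2.2}$$

For a Borel set $B$ put $c_i(B)=E\{X_i1(z_i\in B)\}$ and
$$L(B)=\sum_ic_i(B)'X_i,\qquad U(B)=\sum_i\{1(z_i\in B)-F_i(B)\}-L(B).$$
Writing $L(x)$ and $U(x)$ when $B=(x,\infty)$, we have
$$N\{\hat F(x)-F(x)\}=L(x)+U(x). \tag{2.3}$$
The linear term $L$ is a Gaussian process. In the normal model it equals $\sum_i\varphi((x-\mu_i)/\sigma_i)X_i$, with $\varphi$ the standard normal density. It vanishes when the $T_i$ are even. The difficulty lies in $U$. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

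**Theorem 1.** *Under model* (2.1), *for every $p\ge1$,*
$$\Big\|\sup_x|U(x)|\Big\|_p\le C(\sqrt p\,s+p\lambda). \tag{2.4}$$

The right side is the Hanson–Wright (1971) bound for the single quadratic form $\sum(X_i^2-1)$. Here it controls all of the discontinuous sums $U(x)$ at once, for any $n$.

We use four standard facts. See Janson (1997) for the first two and Pisier (1986) for the third. The fourth follows by differentiating the normal density.

**(G1)** Let $Y_i\sim\mathcal N(0,I_n)$ be jointly normal with $\operatorname{Cov}(Y_i,Y_j)=r_{ij}I_n$, and let $f^{[q]}$ be the degree $q$ Hermite component of $f$. By Mehler's identity, different degrees are uncorrelated, and $|Ef_i^{[q]}(Y_i)f_j^{[q]}(Y_j)|\le|r_{ij}|^q\|f_i^{[q]}\|_2\|f_j^{[q]}\|_2$. Hence for $q\ge2$,
$$\operatorname{Var}\sum_if_i^{[q]}(Y_i)\le\sum_i\Big(\sum_jr_{ij}^2\Big)\|f_i^{[q]}\|_2^2 .$$

**(G2)** (Hypercontractivity.) A Hermite component $\Theta$ of degree $q$ in a standard normal vector has $\|\Theta\|_4\le3^{q/2}\|\Theta\|_2$ and $\||\nabla\Theta|\|_4\le3^{q/2}\sqrt q\,\|\Theta\|_2$. In the setting of (G1),
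$$P(Y_i\in B,\,Y_j\in B')\le\{P(Y_i\in B)P(Y_j\in B')\}^{1/(1+|r_{ij}|)}.$$

**(G3)** A locally Lipschitz function of a standard normal vector has $\|f-Ef\|_p\le C\sqrt p\,\||\nabla f|\|_p$ for $p\ge1$, and $\operatorname{Var}f\le E|\nabla f|^2$.

**(G4)** If $\bar f(u)=Ef(u+\sigma\zeta)$ with $\zeta\sim\mathcal N(0,I_n)$, then $|\nabla\bar f|^2\le\overline{f^2}/\sigma^2$ and $\|\nabla^2\bar f\|\le2\sup|f|/\sigma^2$. Unsubscripted matrix norms are operator norms.

The key step removes one quarter of the variance from each row. What remains obeys a Brascamp–Lieb inequality whose exponents add up to a multiple of $s^2$. Without this removal, the usual exponents add up to $N\lambda$. Put $d_i=\sum_j\rho_{ij}^2=(R^2)_{ii}$, so that $1\le d_i\le\lambda$.

**Lemma 1.** *One can construct vectors $u_i\sim\mathcal N(0,I_n/4)$, jointly normal with $X$, such that $X_i-u_i$ is independent of $u_i$ and $\operatorname{Cov}(u_i,u_j)=A_{ij}I_n$. With $w_i=16(d_i+\sum_jA_{ij}^2)$ they satisfy:*

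(a) $\sum_iw_i\le48s^2$ *and* $\|A\|\le25\lambda$;

(b) $\operatorname{Var}\sum_ic_i'(X_i-u_i)\le16\sum_id_i|c_i|^2$ *for all $c_i\in\mathbb R^n$;*

(c) *for all bounded measurable $f_i$,*
$$E\exp\sum_i\Big\{f_i(X_i)-\frac1{w_i}\log E\big(e^{w_if_i(X_i)}\mid u_i\big)\Big\}\le1 .$$

The proof is in Remark A. Now define
$$v(B)=\sum_iw_iF_i(B),\qquad U^*(I)=\sup_x|U(I\cap(x,\infty))| .$$

**Lemma 2.** *Let $I$ be an interval with $v=v(I)>0$. Let $\theta>0$ and $H=\{i:\theta w_i>1\}$. Then*
$$U^*(I)\le\#\{i\in H:z_i\in I\}+C(1+\mathcal E)/\theta+W, \tag{2.5}$$
*where $\mathcal E\ge0$ has $P(\mathcal E>y)\le e^{-y}$, and for all $p\ge1$,*
$$\|W\|_4\le C(\theta v+\sqrt v),\qquad \|W\|_p\le C(\theta v+\sqrt{pv}+p\lambda). \tag{2.6}$$

*Proof.* Put $\pi_i(B)=P(z_i\in B\mid u_i)$ and $\Delta_i(B)=1(z_i\in B)-\pi_i(B)$, and write $U=\sum_i\Delta_i+S$. Repeated bisection gives partitions $\mathcal I_l$ of $I$ into $2^l$ intervals of equal $v$-measure. Set
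$$\theta_l=2^{l/2}\theta,\qquad J_l=\{i:\theta_lw_i\le1\}.$$
The sets $J_l$ decrease and are eventually empty, and $J_0$ is the complement of $H$. Let $a_{i0}=\min(1,\theta w_i)$ and $a_{il}=\theta_lw_i1(i\in J_l)$ for $l\ge1$. Then $\sum_la_{il}\le4$. Define
$$Z=\sum_{l\ge0}\ \max_{B\in\mathcal I_l}\sum_ia_{il}\pi_i(B).$$

*Step 1: the sum of the $\Delta_i$.* We chain with truncation, in the manner of Ossiander (1987). Take $J\subset J_l$ and $B\in\mathcal I_l$. Apply Lemma 1(c) with $f_i=\pm\theta_l1(T_i\in B)$ for $i\in J$ and $f_i=0$ otherwise. Since $e^y-1\le y+y^2$ for $|y|\le1$,
$$E\exp\Big[\theta_l\Big\{\pm\sum_{i\in J}\Delta_i(B)-\sum_{i}a_{il}\pi_i(B)\Big\}\Big]\le1 .$$
Let $\mathcal E$ be the least $y\ge0$ such that
$$\Big|\sum_{i\in J}\Delta_i(B)\Big|\le\sum_ia_{il}\pi_i(B)+\frac{y+2l+2}{\theta_l} \tag{2.7}$$
for all $l$, all $B\in\mathcal I_l$, and both $J=J_l$ and $J=J_l\setminus J_{l+1}$. A union bound gives $P(\mathcal E>y)\le\sum_l4\cdot2^le^{-y-2l-2}\le e^{-y}$.

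Fix $I_x=I\cap(x,\infty)$. There are nested cells $B_l\in\mathcal I_l$, and sets $B_l'$ that are empty or belong to $\mathcal I_l$, such that for every $l$ the set $I_x$ is the disjoint union of $B_1',\dots,B_l'$ and $I_x\cap B_l$. For $i\in J_l\setminus J_{l+1}$ we stop at level $l$. Such an $i$ has $a_{il}>2^{-1/2}$, so
$$|\Delta_i(I_x\cap B_l)|\le\Delta_i(B_l)+2\pi_i(B_l)\le\Delta_i(B_l)+3a_{il}\pi_i(B_l).$$
For $i\in H$ we use $|\Delta_i(I_x)|\le1(z_i\in I)+a_{i0}\pi_i(I)$. The set $B_l'$ is used by exactly the cases in $J_l$. Summing and applying (2.7) gives
$$\sup_x\Big|\sum_i\Delta_i(I_x)\Big|\le\#\{i\in H:z_i\in I\}+6Z+C(1+\mathcal E)/\theta .$$
It remains to prove (2.6) for $S^*=\sup_x|S(I_x)|$ and for $Z$, and to take $W=S^*+6Z$.

*Step 2: the smooth part $S$.* Write $(X,u)$ as a linear image of a standard normal vector $g$, and take derivatives in $g$. The map $g\mapsto u$ has norm at most $5\sqrt\lambda$. For numbers $0\le a_i\le1$ let
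$$\Theta(B)=\sum_ia_i\{\pi_i(B)-F_i(B)-c_i(B)'u_i\}.$$
With $f_i=1(T_i\in B)$, Mehler's formula gives $\Theta(B)=\sum_{q\ge2}2^{-q}\sum_ia_if_i^{[q]}(2u_i)$. By (G1), with $r_{ij}=4A_{ij}$, the $q$th term has variance at most $4^{-q}v(B)$. Since $\sqrt3<2$, (G2) yields
$$\|\Theta(B)\|_4+\||\nabla\Theta(B)|\|_4\le C\sqrt{v(B)}. \tag{2.8}$$
When all $a_i=1$ we have $S(B)=\Theta(B)-\sum_ic_i(B)'(X_i-u_i)$. As $|c_i(B)|^2\le F_i(B)$, Lemma 1(b) shows that $S$ also satisfies (2.8).

For each $g$, both $S$ and $\nabla S$ are measures in $B$, absolutely continuous with respect to $v(\cdot)$. Thus $S(I_x)=\sum_lS(B_l')$, and likewise for $\nabla S$. A maximum of $2^l$ variables costs a factor $2^{l/4}$ in $L^4$. So, with $S^{**}=\sup_x|\nabla S(I_x)|$,
$$\|S^*\|_4+\|S^{**}\|_4\le C\sum_l2^{l/4}\sqrt{v2^{-l}}\le C\sqrt v. \tag{2.9}$$

By (G4), $\|\nabla^2S(B)\|\le C\lambda$ for all $B$ and $g$. Hence $S^{**}$ is $C\lambda$-Lipschitz, while $S^*$ is locally Lipschitz with $|\nabla S^*|\le S^{**}$. We apply (G3) twice, as in Adamczak and Wolff (2015). This gives first $\|S^{**}\|_p\le C(\sqrt v+\sqrt p\,\lambda)$ and then $\|S^*\|_p\le C(\sqrt{pv}+p\lambda)$.

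*Step 3: the term $Z$.* Fix $B\in\mathcal I_l$, and abbreviate $a_i=a_{il}$, $F_i=F_i(B)$, $c_i=c_i(B)$. Put $m=\sum a_iF_i\le\theta v2^{-l/2}$. Hölder's inequality gives $|c_i|\le CF_i^{3/4}$. By Cauchy–Schwarz over the pairs $(i,j)$,
$$\operatorname{Var}\sum_ia_ic_i'u_i\le C\Big(\sum_{i,j}A_{ij}^2\sqrt{F_iF_j}\Big)^{1/2}\sum_ia_i^2F_i\le Cm\sqrt{v(B)} .$$
With (2.8) this gives
$$\Big\|\sum_ia_i\pi_i(B)\Big\|_4\le C\{m+\sqrt{v(B)}\}\le C2^{-l/2}(\theta v+\sqrt v).$$
Summing as in (2.9), $\|Z\|_4\le C(\theta v+\sqrt v)$.

Finally, $Z$ is a maximum of finitely many sums $Z_0=\sum_iE\{f_i(X_i)\mid u_i\}$ with $0\le f_i\le4$. By (G4), $|\nabla Z_0|^2\le C\lambda Z_0$. So $\sqrt Z$ is $C\sqrt\lambda$-Lipschitz, and (G3) gives $\|Z\|_p=\|\sqrt Z\|_{2p}^2\le2EZ+Cp\lambda$. ■

*Proof of Theorem 1.* Apply Lemma 2 with $I=\mathbb R$ and $\theta=\sqrt p/s$. Use $v\le48s^2$, $|H|\le\theta v$ and $\|1+\mathcal E\|_p\le Cp$. ■

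The count in (2.5) has mean at most $\theta v$. Taking $\theta=v^{-1/2}$ therefore gives a local bound,
$$EU^*(I)\le C\sqrt{v(I)}. \tag{2.10}$$

## 3 The exact order of the error

Theorem 1 can be improved by setting aside troublesome cases, since each changes $N(\hat F-F)$ by at most 1. This section shows that in the normal model, with bounded parameters, no further improvement is possible.

Let $D=N\sup_x|\hat F(x)-F(x)|$, and let $L_J$ be the linear term formed from the cases in $J$. Put
$$\ell_J(p)=E\sup_x|L_J(x)|+\sqrt p\,\sup_x\operatorname{sd}L_J(x).$$
Gaussian concentration gives $\|\sup|L_J|\|_p\asymp\ell_J(p)$. Define
$$\kappa^+(p)=\min_J\{N-|J|+\sqrt p\,s_J+p\lambda_J+\ell_J(p)\}. \tag{3.1}$$

**Theorem 2.** *In the normal model* (2.2), *suppose $|\mu_i|\le K$ and $1/K\le\sigma_i\le K$. Then for every $N$, every $R$ and every $p\ge1$,*
$$\|D\|_p\asymp\kappa^+(p),\qquad ED\asymp N\alpha+E\sup_x|L(x)|, \tag{3.2}$$
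*with constants depending only on $K$. For $p\ge p_0(K)$, the upper $e^{-p}$ quantile of $D$ is also $\asymp\kappa^+(p)$. The bound $\|D\|_p\le C\kappa^+(p)$ holds throughout model* (2.1), *with $C$ absolute.*

Efron (2007) described the effect of correlation as a random widening or narrowing of the histogram. Our lower bound uses widening alone, so that mechanism accounts for the order of $\kappa(p)$ at every $p$.

**Lemma 3.** *Let $n=1$ and $\zeta\sim\mathcal N(0,1)$. Suppose that bounded measurable functions $f_i$ and a number $\beta>0$ satisfy*
$$Ef_i(\sqrt{1+m}\,\zeta)-Ef_i(\zeta)\ge\beta\min(m,1)\quad\text{for all }m\ge0. \tag{3.3}$$
*Then the positive part of $Y=\sum_i\{f_i(X_i)-Ef_i(X_i)\}$ has $\|Y_+\|_p\ge\beta\kappa(p)/27$ for all $p\ge2$.*

*Proof.* Write $X_i=y_i'g$, with $y_i$ unit vectors and $g$ standard normal. For a positive semidefinite matrix $M$ let $\Omega(M)=\sum_i\min(y_i'My_i,1)$. If the law of $g$ is changed to $\mathcal N(0,I+M)$, then $Y$ has mean at least $\beta\Omega(M)$.

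Suppose that $\operatorname{tr}M\le p/4$ or $\|M\|_F\le\sqrt p/4$. Let $\Lambda$ be the likelihood ratio of this change of law, and let $\eta=1/(p-1)$. The eigenvalues $m_l$ of $M$ have $\eta m_l\le1/2$, and
$$\log E\Lambda^{1+\eta}=-\tfrac12\sum_l\{\eta\log(1+m_l)+\log(1-\eta m_l)\}\le\eta\sum_l\min(m_l,m_l^2)\le\tfrac12 .$$
Here we used $-\log(1-y)\le y+y^2$ on $[0,1/2]$ and $m-\log(1+m)\le\min(m,m^2/2)$. Hölder's inequality now gives $\beta\Omega(M)\le\sqrt e\,\|Y_+\|_p$.

Let $\mathcal M$ be the compact convex set of sums $M_1+M_2$ of positive semidefinite matrices with $\operatorname{tr}M_1\le p$ and $\|M_2\|_F\le\sqrt p$. Since $\Omega(M_1+M_2)\le4\Omega(M_1/4)+4\Omega(M_2/4)$,
$$\beta\max_{\mathcal M}\Omega\le8\sqrt e\,\|Y_+\|_p .$$
For $a\in[0,1]^N$ put $\Sigma_a=\sum a_iy_iy_i'$. Then $\Omega(M)=\min_a\{\sum(1-a_i)+\operatorname{tr}M\Sigma_a\}$, and the minimax theorem gives
$$\max_{\mathcal M}\Omega=\min_a\Big\{\sum_i(1-a_i)+\sqrt p\,\|\Sigma_a\|_F+p\|\Sigma_a\|\Big\}. \tag{3.4}$$
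Take a minimizer, and let $J=\{i:a_i\ge1/2\}$. Then $\Sigma_a\succeq\frac12\sum_Jy_iy_i'$, and $\sum_Jy_iy_i'$ has the same nonzero eigenvalues as the correlation matrix of the cases in $J$. So (3.4) is at least $\kappa(p)/2$. Finally, $16\sqrt e<27$. ■

The triangle inequality for $\|\sum y_iy_i'\|_F$ gives $s\le s_J+N-|J|$. Together with $\lambda\le s$, this proves
$$s\le\kappa(1)\le2s. \tag{3.5}$$

*Proof of Theorem 2.* Let $U_J$ be the process $U$ formed from the cases in $J$. Then
$$|N(\hat F-F)-L_J-U_J|\le N-|J|, \tag{3.6}$$
and Theorem 1 gives the upper bound.

For the lower bound let $f(z)=-\exp(-z^2/8K^2)$ and $f_i(x)=f(\mu_i+\sigma_ix)$. Then
$$-Ef_i(\sqrt{1+m}\,\zeta)=2Ky^{-1/2}e^{-\mu_i^2/2y},\qquad y=4K^2+\sigma_i^2(1+m).$$
This is at least $3/4$ when $m=0$, and its logarithm has derivative at most $-3/8$ in $\log y$. Also $y$ is at least $1+m/5K^4$ times its value at $m=0$. So (3.3) holds with $\beta=cK^{-4}$. Since $f$ has total variation 2, integration by parts gives $|Y|\le2D$. Lemma 3 therefore yields $\|D\|_p\ge cK^{-4}\kappa(p)$ for $p\ge2$.

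Now let $J$ attain $\kappa(p)$. By (3.6) and Theorem 1, $\ell_J(p)\le C\|D\|_p+C\kappa(p)$. Thus $\kappa^+(p)\le CK^4\|D\|_p$ for $p\ge2$.

The extension to small $p$ and to quantiles uses only that $\kappa^+$ increases and that $\kappa^+(ap)\le a\kappa^+(p)$ for $a\ge1$. First, $\|D\|_4\asymp\|D\|_2$. So $\|D\|_2\le\|D\|_1^{1/3}\|D\|_4^{2/3}$ extends the lower bound to $1\le p<2$. Markov's inequality bounds the $e^{-p}$ quantile by $e\|D\|_p$. In the other direction, the Paley–Zygmund inequality gives, for some $p_0(K)\ge1$ and all $q\ge1$,
$$P(D\ge\|D\|_q/2)\ge\tfrac14(\|D\|_q/\|D\|_{2q})^{2q}>e^{-p_0q},$$
and we take $q=p/p_0$.

For the second formula in (3.2), note that $ED$ and $E\sup|L|$ differ by at most $Cs$ by Theorem 1. Also $ED$ is at least a multiple of $s$, by (3.5). ■

## 4 The distribution of the error

Write $X=\sum_l\sqrt{\lambda_l}\,e_l\xi_l'$, where the $e_l$ are orthonormal eigenvectors of $R$ and the principal components $\xi_l$ are independent $\mathcal N(0,I_n)$. For $k\ge0$ let
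$$U_k(x)=E\{U(x)\mid\xi_1,\dots,\xi_k\}.$$
Let $G_k$ denote a centered Gaussian process with the covariance of $U-U_k$. The size of the largest cluster of near-duplicates is measured by
$$b_r=\max_i\#\{j:|\rho_{ij}|>r\}.$$

We need the statistics to be stable under noise. For independent $\zeta,\zeta^*\sim\mathcal N(0,I_n)$, all $i$ and $x$, and $0<h\le1$, assume
$$P\big[\,1\{T_i(\zeta)>x\}\ne1\{T_i(\sqrt{1-h^2}\,\zeta+h\zeta^*)>x\}\,\big]\le h. \tag{4.1}$$
Remark C verifies this for the normal model, for central and non-central t-statistics, and for their absolute values.

**Theorem 3.** *Assume* (2.1) *and* (4.1). *Let $\chi$ be any $m\ge1$ linear functions of $X$.*

(a) *For any $R$, $k$ and $x_1,\dots,x_m$, one can construct $G_k$ independent of $(\xi_1,\dots,\xi_k,\chi)$ so that*
$$E\sum_{a=1}^m\{U(x_a)-U_k(x_a)-G_k(x_a)\}^2\le Cm^2s^2(\lambda_{k+1}/s)^{1/8}. \tag{4.2}$$

(b) *For every $\epsilon>0$ and $0<r<1$ there is $\delta=\delta(\epsilon,r,m)>0$ with the following property. If $\lambda_{k+1}\le\delta s$ and $b_r\le\delta s$, one can construct $G_k$ independent of $(\xi_1,\dots,\xi_k,\chi)$ so that*
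$$E\sup_x|U(x)-U_k(x)-G_k(x)|\le\epsilon s. \tag{4.3}$$

Since $\lambda_{k+1}\le s/\sqrt{k+1}$, the number of components needed does not depend on $N$, $n$ or $R$. The purpose of $\chi$ is to carry the linear term. In (a) it can be $(L(x_1),\dots,L(x_m))$. In Efron's multi-class model, where $(\mu_i,\sigma_i)$ takes $m$ values, it can be the class sums of the $X_i$, which determine all of $L$. Then $N(\hat F-F)$ is approximated by $L+U_k$ plus an independent Gaussian process, and the approximation has exactly the right covariance.

The proof uses a coupling form of the second-order Poincaré inequality of Chatterjee (2009).

**Lemma 4.** *Let $\zeta$ and $\eta$ be independent standard normal vectors. Let $\Psi_1,\dots,\Psi_m$ be smooth, square integrable functions of $(\zeta,\eta)$. Suppose that $E|\nabla_\eta\Psi_a|^2\le\beta^2$ and that each $\nabla_\eta\Psi_a$ is $\gamma$-Lipschitz in $(\zeta,\eta)$. Put $Y=\Psi-E(\Psi\mid\zeta)$. Then one can construct $G\sim\mathcal N(0,\operatorname{Cov}Y)$, independent of $\zeta$, with $E|Y-G|^2\le2m^{3/2}\beta\gamma$.*

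Its proof is in Remark B.

*Proof of Theorem 3.* (a) Put $\omega=(\lambda_{k+1}/s)^{1/2}\le1$. There is nothing to prove if $\omega=0$, so assume $\omega>0$ and set $h=\omega^{1/4}$. Replace each indicator $1\{T_i(y)>x_a\}$ by
$$f_{ia}(y)=P\{T_i(\sqrt{1-h^2}\,y+h\zeta^*)>x_a\}.$$
Let $\Psi_a$ be $\sum_if_{ia}(X_i)$ with its constant and linear Hermite components removed, regarded as a function of $g=(\xi_1,\dots,\xi_N)$. By (4.1), Jensen's inequality, (G1) and (G4),
$$E\{U(x_a)-\Psi_a\}^2\le s^2h,\qquad E|\nabla\Psi_a|^2\le\sum_id_iE|\nabla f_{ia}(X_i)|^2\le s^2/h^2 .$$
The second bound uses the identity $E|\nabla f|^2=\sum_qq\|f^{[q]}\|_2^2$.

Let $\Pi$ project onto the coordinates $\xi_{k+1},\dots,\xi_N$. The map $g\mapsto X$ has norm $\sqrt\lambda\le\sqrt s$, and norm $\sqrt{\lambda_{k+1}}$ on the range of $\Pi$. So (G4) gives
$$\|(\nabla^2\Psi_a)\Pi\|\le\gamma:=2s\omega/h^2 .$$

Rotate $g$ into $(\zeta,\eta)$, where $\zeta$ consists of $\xi_1,\dots,\xi_k$ and at most $m$ further orthonormal coordinates, chosen so that $\zeta$ determines $\chi$. The derivative of $\Psi_a$ along any of these further coordinates has mean zero and is $\gamma$-Lipschitz. Two uses of the variance bound in (G3) give
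$$E\{E(\Psi_a\mid\zeta)-E(\Psi_a\mid\xi_1,\dots,\xi_k)\}^2\le m\gamma^2 .$$
Thus $Y=\Psi-E(\Psi\mid\zeta)$ and $Y^*=(U(x_a)-U_k(x_a))_{a\le m}$ satisfy $E|Y-Y^*|^2\le2ms^2h+2m^2\gamma^2$.

Take $G$ from Lemma 4, with $\beta=s/h$. Using $G$ and fresh randomness, construct $G^*$ so that $(G,G^*)$ is normal with the covariance of $(Y,Y^*)$. Then $G^*$ is independent of $\zeta$, and $E|G-G^*|^2=E|Y-Y^*|^2$. Therefore
$$E|Y^*-G^*|^2\le Cm^2s^2(h+\omega^2/h^4+\omega/h^3)\le Cm^2s^2\omega^{1/4}.$$
Extend $G^*$ to the whole process $G_k$, again with fresh randomness.

(b) Cut the line into $M\ge3$ intervals $I$ with $v(I)=v/M$, where now $v=\sum w_i\le48s^2$. Apply Lemma 2 to each, with $\theta=(\log M)^2/s$. The expected maximum over $I$ of the last two terms in (2.5) is at most
$$C(\log M)/\theta+CM^{1/4}\big(\theta v/M+\sqrt{v/M}\big)\le Cs/\log M .$$
For the first term, use $|H|\le\theta v$ and $\sum_{i\in H}F_i(I)\le\theta v/M$. Separate the pairs with $|\rho_{ij}|>r$ from the others, and apply (G2) and Hölder's inequality:
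$$\sum_IE\big[\#\{i\in H:z_i\in I\}^2\big]\le|H|b_r+\sum_I\Big\{\sum_{i\in H}F_i(I)^{1/(1+r)}\Big\}^2\le\theta vb_r+(\theta v)^2M^{-\frac{1-r}{1+r}} .$$
Altogether,
$$\frac1sE\max_IU^*(I)\le\frac C{\log M}+C(\log M)\sqrt{b_r/s}+C(\log M)^2M^{-\frac{1-r}{2(1+r)}}. \tag{4.4}$$

By Jensen's inequality the same bound holds for $U_k$. By (G1), the increment of $G_k$ over an interval $B$ has variance at most $v(B)$. So $G_k$ has a continuous version, and the chaining in (2.9) bounds the expectation of its largest oscillation within a cell by $CsM^{-1/4}$.

Apply (a) at the cut points, with $\max(m,M)$ in place of $m$. Choosing first $M$ large and then $\delta$ small gives (4.3). ■

## 5 Applications

We begin with false positives. Suppose all $N$ cases are null. Let $P_i$ be the two-sided p-value of a z-test based on $X_i$, or of a t-test with the same design for every row. Let $V(t)=\#\{P_i<t\}$.

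**Corollary 1.** *The following hold for every $N$ and $R$.*

(a) *Formula* (1.3) *is valid for all $p\ge1$, with absolute constants.*

(b) *For fixed $0<t<1$ and all $p\ge1$, $\|\{V(t)-Nt\}_+\|_p\asymp\kappa(p)$, with constants depending only on $t$.*

(c) *For $0<\delta<1$,*
$$E\sup_{\delta\le t\le1}\Big|\frac{V(t)}{Nt}-1\Big|\le\frac{C\alpha}{\sqrt\delta}. \tag{5.1}$$

*In* (a) *and* (b) *the upper $e^{-p}$ quantile also has order $\kappa(p)$ once $p\ge p_0$. Here $p_0$ is absolute in* (a) *and depends on $t$ in* (b).

*Proof.* Take $z_i=-P_i$. This is an even function of $X_i$, so $L=0$, and Theorem 2 gives the upper bounds in (a) and (b).

For the lower bound in (b), condition on the numerators of the test statistics, which form an $\mathcal N(0,R)$ vector. By Jensen's inequality this can only reduce the norm. Then apply Lemma 3. The left side of (3.3) is $P(\sqrt{1+m}\,|\tau|>x)-t$, where $\tau$ is a normal or Student variable and $x$ is its critical value. This increases with $m$. Its derivative on $[0,1]$ is bounded below uniformly in the degrees of freedom, because Student densities converge locally uniformly to $\varphi$. Taking $t=1/2$ gives the lower bound in (a). Quantiles and $p<2$ are handled as in Theorem 2.

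By (2.10), $E\sup_{t\le t_0}|V(t)-Nt|\le Cs\sqrt{t_0}$. Summing over the ranges $2^j\delta\le t\le2^{j+1}\delta$ proves (c). ■

In a study that also has non-null cases, apply the corollary to the $N_0$ null ones. The ratio $V(t)/N_0t$ is the actual false discovery proportion divided by its estimate $N_0t/\#\{P_i<t\}$. Bound (5.1), with $\alpha$ computed from the null cases, controls this ratio at any data-dependent threshold above $\delta$. The rate is the one for $1/\alpha^2$ independent cases. Moreover, $\kappa$ does not increase when cases are deleted. So with probability $1-e^{-p}$, $V(t)\le Nt+C\kappa(p)$ for all $t$, where $N$ and $\kappa$ refer to the full study.

Next we ask when the rms approximation describes the process itself. Consider a sequence of vectors $z\sim\mathcal N(0,R)$. The degree 2 component of $U(x)$ is
$$\tfrac12x\varphi(x)Q,\qquad Q=\sum_i(z_i^2-1)=\sum_l\lambda_l(\xi_l^2-1).$$
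Efron's correlation penalty retains only this degree. The parametric bootstrap in his Remark F also draws its coefficient from a normal law.

**Corollary 2.** *Along any such sequence:*

(a) $E\sup_x|U(x)-\frac12x\varphi(x)Q|=o(s)$ *if and only if* $\sum_{i,j}\rho_{ij}^4=o(s^2)$.

(b) *$U$ can be coupled to a centered Gaussian process $G$ with the same covariance, so that $E\sup|U-G|=o(s)$, if and only if $\lambda=o(s)$.*

*Proof.* If $b$ cases have correlation above $1/2$ in absolute value with one case, their correlation matrix has an eigenvalue at least $b/4$. Hence $b\le4\lambda$. By Cauchy–Schwarz, also $b^2/16\le b(\sum\rho_{ij}^4)^{1/2}$. So either condition implies $b_{1/2}=o(s)$.

Sufficiency in (b) is now Theorem 3(b) with $k=0$. In (a), the remainder at each $x$ has variance at most $\sum|\rho_{ij}|^3\le s(\sum\rho_{ij}^4)^{1/2}=o(s^2)$. Then (4.4) makes the approximation uniform, since $E|Q|\le\sqrt2\,s$ and $x\varphi(x)$ is uniformly continuous as a function of the normal cdf $\Phi(x)$.

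For necessity, let $h_4$ be the fourth Hermite polynomial. Integration by parts gives
$$Q=\int2xU(x)\,dx,\qquad\sum_ih_4(z_i)=\int h_4'(x)\{U(x)-\tfrac12x\varphi(x)Q\}\,dx .$$
Both $U(x)$ and the expression in braces have standard deviation at most $s\{\Phi(x)\Phi(-x)\}^{1/2}$, so dominated convergence applies. In (a) it follows that $\sum h_4(z_i)$ is $o(s)$ in $L^1$, and hence in $L^2$ by (G2). Its variance is $24\sum\rho_{ij}^4$. In (b) it follows that $Q/s$ tends in law to $\mathcal N(0,2)$. Its fourth moment is bounded, so its third moment $8\sum\lambda_l^3/s^3$ tends to zero. ■

Thus the rms shape and the normal coefficient require different conditions. A few weak factors spread over very many cases satisfy the first and fail the second. The coefficient is then a weighted sum of centered chi-squares.

Finally, put $\bar\rho=N^{-2}\sum_{i\ne j}\rho_{ij}$ and $r_N=(1/N+|\bar\rho|)^{-1/2}$. For $z\sim\mathcal N(0,R)$, Theorem 3.1 of Delattre and Roquain (2016) gives a Gaussian limit for $r_N(\hat F-F)$ under the conditions
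$$r_N^2N^{-2}\sum_{i\ne j}\rho_{ij}^2\to0,\qquad N\bar\rho\to\vartheta\in[-1,\infty], \tag{5.2}$$
together with a fourth-power condition $(H_1)$ that they could not remove. In fact (5.2) is enough.

If $\vartheta=\infty$, then $r_N\alpha\to0$. By Theorem 1 only the Gaussian term $r_N\varphi(x)\bar z$ remains, and $\operatorname{Var}(r_N\bar z)\to1$. If $\vartheta<\infty$, then $\|R-I\|_F=o(\sqrt N)$, so $s\sim\sqrt N$ and $\lambda=o(s)$. Theorem 3(b), with $k=0$ and $\chi=\bar z$, replaces $U/\sqrt N$ by a Gaussian process independent of $\bar z$. By (G1) its covariance tends to the one for independent cases. The increment bound following (4.4) gives tightness.

## 6 Remarks

**A.** *Proof of Lemma 1.* We use the Gaussian case of Eldan's (2013) stochastic localization. The last step follows the stochastic proofs of the Brascamp–Lieb inequality, such as that of Lehec (2014). The additional ingredients are inequality (6.1) and a separate starting time for each row.

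Let $R_t=R(I+tR)^{-1}$, so that $dR_t/dt=-R_t^2$ and $\|R_t\|\le1/t$. For an $N\times n$ matrix $B_t$ of independent Brownian motions, put $M(t)=\int_0^tR_\tau\,dB_\tau$. Its columns are independent with covariance $R-R_t$, so we may take $X=M(\infty)$. The coordinates of row $M_i(t)$ have variance $\psi_i(t)=(R-R_t)_{ii}$. This increases continuously from 0 toward 1, with $\psi_i'=(R_t^2)_{ii}$. Choose $t_i$ with $\psi_i(t_i)=1/4$, and set $u_i=M_i(t_i)$.

Since $R-R_t=tRR_t$, Cauchy–Schwarz gives $\psi_i(t)^2\le t^2d_i\psi_i'(t)$. Hence $t^{-2}\le16d_i\psi_i'(t)$ for $t\ge t_i$. It follows that, for vectors $c_i$ that vanish whenever $t<t_i$,
$$\sum_{i,j}(R_t^2)_{ij}\,c_i'c_j\le t^{-2}\sum_i|c_i|^2\le16\sum_id_i\psi_i'(t)|c_i|^2. \tag{6.1}$$

Apply (6.1) to $c_i1(t\ge t_i)$ and integrate over $t$. This proves (b). Writing $u_i=X_i-(X_i-u_i)$ and using $d_i\le\lambda$ then gives $\|A\|^{1/2}\le\sqrt\lambda+4\sqrt\lambda$. Next, $A_{ij}=(R-R_{\min(t_i,t_j)})_{ij}$. Also $(R-R_t)^2\preceq R^2$, as both are functions of $R$. Therefore
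$$\sum_{i,j}A_{ij}^2\le2\sum_i\{(R-R_{t_i})^2\}_{ii}\le2s^2 ,$$
which completes (a).

For (c), let $Z_i(t)$ be the conditional expectation of $e^{w_if_i(X_i)}$ given the Brownian motions up to time $t$. This martingale is bounded away from 0 and $\infty$, and it is a smooth function of $t$ and $M_i(t)$. So for $t\ge t_i$, Itô's formula gives
$$d(w_i^{-1}\log Z_i)=c_i(t)'\,dM_i-\tfrac12w_i|c_i(t)|^2\psi_i'(t)\,dt$$
for an adapted $c_i(t)$ with $E\int|c_i|^2\psi_i'\,dt<\infty$. Set $c_i(t)=0$ for $t<t_i$, and let $\mathcal L=\sum_i\int c_i'\,dM_i$. The exponent in (c) is $\sum_iw_i^{-1}\log\{Z_i(\infty)/Z_i(t_i)\}$. By (6.1) and $w_i\ge16d_i$, it is at most $\mathcal L_\infty-\frac12\langle\mathcal L\rangle_\infty$. The exponential of this has expectation at most 1. ■

**B.** *Proof of Lemma 4.* The method is the martingale embedding of Eldan, Mikulincer and Zhai (2020). Write $\eta=B_1$ for a Brownian motion $B$ independent of $\zeta$. Itô's formula gives $Y=\int_0^1H_t\,dB_t$, where $H_t$ has rows $E(\nabla_\eta\Psi_a\mid\zeta,B_t)$. These rows have mean square norm at most $\beta^2$ and are $\gamma$-Lipschitz in $(\zeta,B_t)$. By (G3), each entry of $\Gamma_t=H_tH_t'$ has variance at most $4\beta^2\gamma^2$.

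On an enlarged space, $Y=\int_0^1\Gamma_t^{1/2}d\tilde B_t$, where $\tilde B$ is an $m$-dimensional Brownian motion for a filtration that contains $\zeta$ at time 0. Then $G=\int_0^1(E\Gamma_t)^{1/2}d\tilde B_t$ has the required law and is independent of $\zeta$. The inequality of Powers and Størmer (1970) bounds $\|\Gamma^{1/2}-\bar\Gamma^{1/2}\|_F^2$ by the trace norm of $\Gamma-\bar\Gamma$, for positive semidefinite $\Gamma$ and $\bar\Gamma$. So
$$E|Y-G|^2\le\sqrt m\int_0^1E\|\Gamma_t-E\Gamma_t\|_F\,dt\le2m^{3/2}\beta\gamma .\qquad■$$

**C.** *Condition* (4.1). The argument is Kane's (2011). Consider the path $\zeta\cos\phi+\zeta^*\sin\phi$, whose law is invariant under shifts of $\phi$. Each statistic listed after (4.1) can cross a given level only where a certain nonzero polynomial of degree at most 2 vanishes. Almost surely the path meets this set at most four times per revolution. The probability of a crossing for $\phi\in[0,\arcsin h]$ is therefore at most $4\arcsin(h)/2\pi\le h$. Converting a t-statistic to a z-value only relabels the levels.

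**D.** *Table 1.* We ignore rounding. For the upper bounds, keep all cases in the first two rows and discard the duplicates in the third. Discarding everything gives the cap. For the lower bounds we may assume $|J|\ge N/2$. Then $\lambda_J\ge aN/2$ in the first row and $s_J\ge aN/2$ in the second. In the third, $s_J\ge\sqrt{N/2}$, while $\kappa(p)\ge s\ge aN$ by (3.5).

**E.** *Computing $\kappa$.* The convex program (3.4) has a value between $\kappa(p)/2$ and $\kappa(p)$, so no search over subsets is needed. Paying for some terms outright and treating the rest by their variance has a precedent in Montgomery-Smith's (1990) two-sided bounds for sums of random signs.

**F.** *Limitations.* Joint normality of the underlying data is assumed throughout, and $R$ is treated as given. The constants have not been optimized, so the bounds give orders of accuracy, not ready-made numerical confidence bands. The lower constant in Corollary 1(b) deteriorates as $t\to0$. We do not claim that the exponent in (4.2) is best possible.

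## 7 Summary

For jointly normal variates with bounded means, and with standard deviations bounded above and below, we have found the order of every moment of the uniform error of the empirical cdf, whatever the correlation matrix. The main steps and consequences are these.

- Removing a quarter of each row's variance leaves a remainder that decouples at total cost $O(N^2\alpha^2)$ (Lemma 1).
- This gives an exponential bound, uniform in the threshold, for continuously distributed row statistics of Gaussian data (Theorem 1).
- Trimming the worst cases is dual to widening the z-values, and this duality supplies the matching lower bound (Theorem 2, Corollary 1).
- For normal and t-statistics, boundedly many principal components and an independent Gaussian process approximate the nonlinear part of the error on a fixed number of bins. The approximation is uniform when there are no large clusters of near-duplicates (Theorem 3).

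Apart from the Gaussian linear term, the rms correlation always gives the order of the typical error in the bounded normal model. The size of rare errors is given by $\kappa(p)$.

## References

Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields* 162: 531–586.

Azriel, D. and Schwartzman, A. (2015). The empirical distribution of a large number of correlated normal variables. *J. Amer. Statist. Assoc.* 110: 1217–1228.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143: 1–40.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280: 643–689.

Csörgő, S. and Mielniczuk, J. (1996). The empirical process of a short-range dependent stationary sequence under Gaussian subordination. *Probab. Theory Related Fields* 104: 15–25.

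Dehling, H. and Taqqu, M. S. (1989). The empirical process of some long-range dependent sequences with an application to U-statistics. *Ann. Statist.* 17: 1767–1783.

Delattre, S. and Roquain, E. (2016). On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. *Bernoulli* 22: 302–324.

Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* 27: 642–669.

Efron, B. (2007). Correlation and large-scale simultaneous significance testing. *J. Amer. Statist. Assoc.* 102: 93–103.

Efron, B. (2010). Correlated z-values and the accuracy of large-scale statistical estimates. *J. Amer. Statist. Assoc.* 105: 1042–1055.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23: 532–569.

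Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48: 2494–2524.

Fan, J., Han, X. and Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. *J. Amer. Statist. Assoc.* 107: 1019–1035.

Han, Q. and Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

Hanson, D. L. and Wright, F. T. (1971). A bound on tail probabilities for quadratic forms in independent random variables. *Ann. Math. Statist.* 42: 1079–1083.

Hou, J. (2019). Empirical process of multivariate Gaussian under general dependence. arXiv:1910.09319.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge: Cambridge University Press.

Kane, D. M. (2011). The Gaussian surface area and noise sensitivity of degree-d polynomial threshold functions. *Comput. Complexity* 20: 389–412.

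Lehec, J. (2014). Short probabilistic proof of the Brascamp–Lieb and Barthe theorems. *Canad. Math. Bull.* 57: 585–597.

Milesis, D. and Zheng, G. (2026). $L^p$ maximal inequalities for Gaussian subordination with applications to Breuer–Major–Donsker principles. arXiv:2610.09404.

Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109: 517–522.

Nourdin, I. and Nualart, D. (2020). The functional Breuer–Major theorem. *Probab. Theory Related Fields* 176: 203–218.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* 15: 897–919.

Owen, A. B. (2005). Variance of the number of false discoveries. *J. R. Stat. Soc. Ser. B* 67: 411–426.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206. Berlin: Springer, 167–241.

Powers, R. T. and Størmer, E. (1970). Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16: 1–33.
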